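# EXACT GQARCH DYNAMICS AT SEVERAL SAMPLING FREQUENCIES: EXISTENCE AND IMPOSSIBILITY

Claude

*Autonomous unpublished manuscript*

Can one price process have exact GARCH conditional variances at every sampling frequency? We prove that it cannot, even when volatility asymmetry and jumps are allowed. Consider a martingale whose returns have bounded fourth moments and which is either continuous or has stationary increments. If its returns are GQARCH(1,1) along a sequence of sampling steps tending to zero, then its conditional variance is deterministic. In the continuous case it is a Brownian motion. No bound on the number of frequencies is possible: for every finite nested family of frequencies, we construct an Itô process that is a nontrivial GQARCH(1,1) process at all of them simultaneously.

**Keywords:** GARCH-Itô model; Semi-strong GARCH; Temporal aggregation; Volatility asymmetry.

**MOS subject classification:** 62M10, 60G44, 91B84

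## 1. INTRODUCTION

Volatility is modelled on two time scales. Daily returns are usually described by the GARCH recursion of Bollerslev (1986), or by an asymmetric version such as the GQARCH model of Sentana (1995). Intraday prices are described by Itô processes. Both descriptions concern the same price, so one would like a single continuous-time process whose returns have GARCH conditional variances however often they are sampled.

Drost and Nijman (1993) call a GARCH process *semi-strong* if its recursion gives the conditional variance, and *weak* if it gives only the best linear predictor of the squared return. They proved that symmetric weak GARCH is closed under temporal aggregation, and showed by example that semi-strong GARCH is not. Drost and Werker (1996) studied continuous-time processes that are weak GARCH at every frequency; see also Alexander and Lazar (2021). Meddahi and Renault (2004) obtained a class closed under aggregation by making the variance latent. Nelson (1990), Wang (2002) and Augustyniak, Badescu and Zhang (2026) studied continuous-time limits of volatility recursions. Klüppelberg, Lindner and Maller (2004) introduced the Lévy-driven analogue COGARCH.

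Kim and Wang (2016) constructed an Itô process that is exactly semi-strong GARCH at the daily frequency. Yuan, Zhou, Xu, Sun and Cui (2021) added asymmetry. They also asked their GQARCH-Itô model to deliver a GQARCH recursion for each fraction $1/j$ of a day, $j=1,\dots,6$. This raises the question of how many frequencies any model can serve exactly. Examples that fail to aggregate do not answer it, because the semi-strong property fixes only two conditional moments and leaves the rest of the law free. To our knowledge, the question has remained open.

We prove two results. First, under the assumptions in the abstract, no conditionally heteroskedastic martingale is GQARCH at arbitrarily small steps. We assume no Markov property, no volatility equation and no relation between the coefficients at different steps. Hence the theory of Drost and Werker has no semi-strong counterpart. Second, every finite nested family of frequencies is realized by an Itô process, for an open set of daily parameters. In the continuous case, a nested family is therefore realizable exactly when it is finite.

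Section 2 defines the multi-frequency property and derives its first consequences. Section 3 states the two theorems, and Section 4 lists what remains open. All proofs are in the Appendix.

## 2. MULTI-FREQUENCY GQARCH MODELS

### 2.1 GQARCH(1,1) structure at a given step

Let $(X_t)_{t\in\mathbb R}$ be a càdlàg log price with its drift removed. Let $(\mathcal F_t)$ be the usual augmentation of the filtration generated by its increments. We call $X$ a martingale if $E[X_t-X_s\mid\mathcal F_s]=0$ for $s<t$. For a step $h>0$, put
$$\mathcal G^h_s=\sigma\big(X_{s-kh}-X_{s-(k+1)h}:k\ge0\big),\qquad Z_n=X_{nh}-X_{(n-1)h},\qquad g_n=E[Z_n^2\mid\mathcal G^h_{(n-1)h}].$$

**Definition 1.** A square-integrable martingale $X$ is *GQARCH at step $h$* if
$$g_{n+1}=\omega_h+\gamma_hg_n+\beta_hZ_n^2+\alpha_hZ_n,\qquad n\in\mathbb Z,\tag{2.1}$$
for constants $\omega_h>0$, $\beta_h,\gamma_h\ge0$ and $\alpha_h\in\mathbb R$ with $\beta_h+\gamma_h<1$. It is *homoskedastic* if $E[(X_t-X_s)^2\mid\mathcal F_s]=\theta(t-s)$ for a constant $\theta>0$ and all $s<t$.

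The case $\alpha_h=0$ is semi-strong GARCH(1,1). The standardized returns need not be independent.

### 2.2 Relation to the GQARCH-Itô model

Proposition 1 of Yuan et al. (2021) writes the integrated volatility over $[n-1/j,n]$ as a GQARCH term plus a stochastic integral over that interval. This would make the GQARCH term the conditional variance given the whole price path. Their proof restarts the volatility equation at $n-1/j$, which the model permits only for $j=1$. The next result shows that no other model with a return density can supply this full-information property.

**Proposition 1.** *Let $X$ be a square-integrable martingale and $d\ge2$ an integer. Suppose that Definition 1 holds at steps $h$ and $dh$ with $\mathcal F$ in place of $\mathcal G^h$ and $\mathcal G^{dh}$. If the $h$-returns $(Z_1,\dots,Z_d)$ have a conditional density given $\mathcal F_0$, then $\beta_h=\alpha_h=\beta_{dh}=\alpha_{dh}=0$.*

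The substantive question therefore concerns Definition 1, in which each frequency conditions on its own past returns.

### 2.3 Integrated volatility under arbitrarily small steps

**Proposition 2.** *Let $X$ be a martingale with $\sup_nE(X_{n+1}-X_n)^4<\infty$ that is not homoskedastic. Suppose that it is GQARCH along a sequence $h\to0$. Then $d\langle X\rangle_t=V_t\,dt$, where $V$ is bounded in $L^2$ and*
$$dV_t=\kappa(\theta-V_t)\,dt+dM_t$$
*for constants $\kappa,\theta>0$ and a nonzero square-integrable martingale $M$. Put*
$$\bar V=V-\theta,\quad \tau_x=\int_0^xe^{-\kappa u}du,\quad \tau=\tau_h,\quad\rho=e^{-\kappa h},\quad U_s=E[\bar V_s\mid\mathcal G_s^h].$$
*Along a subsequence, $U$ is not identically zero on $h\mathbb Z$, and $\beta_h+\gamma_h=\rho$. For $s=(n-1)h$,*
$$g_n=h\theta+\tau U_s,\qquad U_{s+h}=\rho U_s+b_h(Z_n^2-g_n)+a_hZ_n,\tag{2.2}$$
*where $b_h=\beta_h/\tau$ and $a_h=\alpha_h/\tau$.*

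Thus any candidate has the linear variance drift studied by Meddahi and Renault (2004).

## 3. EXISTENCE THEORY FOR MULTI-FREQUENCY GQARCH MODELS

### 3.1 Infinitely many frequencies

**Assumption 1.**

(a) $X$ is a martingale and $\sup_nE(X_{n+1}-X_n)^4<\infty$.

(b) Either (b1) $X$ has continuous paths, or (b2) $X$ has stationary increments.

Condition (b1) requires no stationarity, so it allows the daily resets of GARCH-Itô models. Condition (b2) allows jumps of any activity. Fourth moments are also assumed by Drost and Werker (1996).

**Theorem 1.** *Under Assumption 1, $X$ is GQARCH along a sequence of steps tending to zero if and only if it is homoskedastic. Under (b1), it is then a constant multiple of Brownian motion.*

Every other process satisfying Assumption 1 therefore has a threshold $h_0>0$ below which it is GQARCH at no step. This covers Nelson's diffusion, the Heston model, COGARCH and GQARCH-Itô whenever they satisfy the assumption.

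The proof is algebraic. The weak GARCH moment equations make $\beta_h$ a root of a quadratic equation over the field generated by $h$ and the exponentials $e^{ch}$. We show that this root does not belong to the field. The additional orthogonality relations of a true conditional variance force it to belong there.

### 3.2 Finitely many frequencies

Call a set $J$ of positive integers *nested* if $1\in J$ and each element divides the next.

**Theorem 2.** *Let $J$ be finite and nested, and fix $\omega>0$, $0<\phi<1$ and $\lambda\in\mathbb R$. For every sufficiently small $\beta>0$, there is an Itô process $dX_t=\sigma_t\,dB_t$, $\sigma_t>0$, with the following properties.*

*(a) It satisfies Assumption 1, and the law of its increments is invariant under integer time shifts.*

*(b) It is GQARCH at step $1$, with $(\omega_1,\gamma_1,\beta_1,\alpha_1)=(\omega,\phi-\beta,\beta,\lambda\beta)$.*

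*(c) It is GQARCH at every step $h=1/j$, $j\in J$, with $\beta_h,\gamma_h>0$ and $\operatorname{sign}\alpha_h=\operatorname{sign}\lambda$.*

*(d) At the finest of these steps, the returns of one day have a bounded joint conditional density given all earlier returns.*

By (d), the construction does not rely on discrete return distributions. Combining the theorems gives the following criterion.

**Corollary 1.** *Let $J$ be nested. There exists a continuous martingale that satisfies Assumption 1(a), is not homoskedastic, and is GQARCH at every step $1/j$, $j\in J$, if and only if $J$ is finite.*

## 4. CONCLUSION

Exact asymmetric GARCH conditional variances can coexist at any finite number of nested frequencies, such as one day, thirty minutes, five minutes and one second. Under Assumption 1, they cannot coexist at arbitrarily high frequencies.

Several cases remain open. Theorem 2 needs a small ARCH coefficient, with a bound that depends on $J$. It covers $\{1,j\}$, $\{1,2,4\}$ and $\{1,3,6\}$, but not the non-nested set $\{1,\dots,6\}$. Theorem 1 does not cover infinite fourth moments, higher-order recursions, or discontinuous prices with nonstationary increments.

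## APPENDIX

### A1. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** At multiples of $dh$, the coarse conditional variance is an affine function of the fine one, with slope $c=\sum_{i=0}^{d-1}(\beta_h+\gamma_h)^i>0$. Comparing the two recursions shows that
$$\beta_{dh}\Big(\sum_{i=1}^dZ_i\Big)^2+\alpha_{dh}\sum_{i=1}^dZ_i-c\sum_{i=1}^d\gamma_h^{d-i}(\beta_hZ_i^2+\alpha_hZ_i)$$
is $\mathcal F_0$-measurable. By the density assumption, this polynomial is constant. The coefficients of $Z_1Z_2$ and $Z_d^2$ give $\beta_{dh}=\beta_h=0$. Those of $Z_d$ and $Z_{d-1}$ give $\alpha_{dh}=c\alpha_h=c\gamma_h\alpha_h$, and $\gamma_h<1$. ∎

**Proof of Proposition 2.** Write $\beta_h+\gamma_h=\rho_h=e^{-\kappa_hh}$, and pass to a subsequence with $\kappa_h\to\kappa\in[0,\infty]$. The bounded two-sided sequence $EZ_n^2$ obeys an affine recursion with slope $\rho_h<1$, so it is a positive constant. Additivity and $h\to0$ give $E(X_t-X_s)^2=\theta(t-s)$ with $\theta>0$.

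Call $s$ *regular* if $\mathcal F_s$ is generated, up to null sets, by the increments before $s$. By separability of $L^2$, all but countably many times are regular. Put $s_h=h\lfloor s/h\rfloor$. For regular $s$ and $\xi\in L^2$,
$$E[\xi\mid\mathcal G^h_{s_h}]\to E[\xi\mid\mathcal F_s]\quad\text{in }L^2.\tag{A.1}$$
Indeed, $\mathcal G^h_{s_h}\subset\mathcal F_s$, and bounded continuous functions of finitely many past increments are $L^2$ limits of $\mathcal G^h_{s_h}$-measurable variables.

For $s=(n-1)h$, iteration of (2.1) gives
$$E[(X_{s+kh}-X_s)^2\mid\mathcal G_s^h]-\theta kh=\frac{1-\rho_h^k}{1-\rho_h}(g_n-h\theta).\tag{A.2}$$
Let $D_s(x)=E[(X_{s+x}-X_s)^2\mid\mathcal F_s]-\theta x$. By (A.1) and (A.2),
$$D_s(x)=D_s(1)\lim_h\frac{1-e^{-\kappa_hx}}{1-e^{-\kappa_h}}$$
for regular $s$, and then for all $s$ by right continuity. If $\kappa=\infty$, the bound $\|D_s(x)\|_1\le2\theta x$ gives $D\equiv0$, which is excluded. Hence $\kappa<\infty$ and $D_s(x)=\tau_x\bar V_s$, where $\bar V_s=D_s(1)/\tau_1$ is bounded in $L^2$ and not identically zero.

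The identity $D_s(x+1)=D_s(x)+E[D_{s+x}(1)\mid\mathcal F_s]$ shows that $e^{\kappa t}\bar V_t$ is a martingale. Its càdlàg version gives the equations for $V$ and $\langle X\rangle$.

By (A.1), $U$ is not identically zero for small $h$. Comparing $E[D_s(kh)\mid\mathcal G_s^h]=\tau_{kh}U_s$ with (A.2) for $k=1,2$ gives $\rho_h=e^{-\kappa h}$. This yields $\kappa>0$ and (2.2). Finally, $M=0$ would give $\bar V_t=e^{-\kappa(t-s)}\bar V_s\to0$ as $s\to-\infty$. ∎

### A2. Proof of Theorem 1

A homoskedastic martingale satisfies (2.1) with $\omega_h=\theta h$ and the other coefficients zero. If it is continuous, Lévy's characterization applies. For the converse, suppose that $X$ is GQARCH along $h\to0$ and is not homoskedastic. We use Proposition 2 and pass to subsequences freely.

The martingale $N=[X]-\langle X\rangle$ is square integrable by the Burkholder–Davis–Gundy (BDG) inequality. By the Kunita–Watanabe inequality, we can write
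$$d\langle X,M\rangle_t=\ell_t\,dt,\qquad d\langle X,N\rangle_t=S_t\,dt.$$

A *block* is a grid interval $[s,t]$ of length $h$. Under (b2), shifted grids may also be used. On a block, put
$$Z(u)=X_u-X_s,\qquad Y(u)=2\int_s^uZ(x-)\,dX_x.$$
Write $Z=Z(t)$, $Y=Y(t)$ and $g=h\theta+\tau U_s$. Then
$$Z(u)^2=\int_s^uV_x\,dx+N_u-N_s+Y(u),\qquad \bar V_u=e^{-\kappa(u-s)}\bar V_s+\int_s^ue^{-\kappa(u-x)}dM_x.\tag{A.3}$$
For bounded $\mathcal F_s$-measurable $F$, it follows that
$$E[FZ\bar V_t]=\int_s^te^{-\kappa(t-u)}E[F\ell_u]\,du,\qquad E[FZ^3]=\int_s^tE[F(S_u+3\tau_{t-u}\ell_u)]\,du.\tag{A.4}$$
If $F$ is $\mathcal G_s^h$-measurable, then $E[FZ\bar V_t]=E[FZU_t]$. Thus (2.2) gives
$$\int_s^tE\Big[F\Big\{\big(e^{-\kappa(t-u)}-3b_h\tau_{t-u}\big)\ell_u-b_hS_u-a_hV_u\Big\}\Big]du=0.\tag{A.5}$$

Three lemmas are needed. The first is an $L^2$ form of the familiar diffusion and COGARCH limits.

**Lemma 1.** *(a) If $dN=\delta\,dX$ and $\delta\ell=0$ for a constant $\delta$, then $\ell=aV$ and $d\langle M\rangle=(cV^2+a^2V)\,dt$ for constants $a$ and $c\ge0$.*

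*(b) If $dN$ is not a constant multiple of $dX$, then $(b_h,a_h)\to(b,a)$ with $b\ge0$, and $dM=b\,dN+a\,dX$.*

*Proof.* Fix regular times $r<r'$, and sum over the blocks between $r_h$ and $r'_h$. At each regular $u$, (A.1) gives $U_{u_h}\to\bar V_u$ and $V_{u_h}\to V_u$ in $L^2$. Dominated convergence yields
$$M^h:=\sum\{b_h(Z^2-g)+a_hZ\}=\sum(U_t-\rho U_s)\to M_{r'}-M_r\quad\text{in }L^2.$$

(b) In probability, $\sum(Z^2-g)\to N_{r'}-N_r$ and $\sum Z\to X_{r'}-X_r$. On a sufficiently large interval these limits are linearly independent. Hence the coefficients converge, and the assertion follows.

(a) Put $\epsilon=Z^2-\delta Z-g=(\int_s^tV_u\,du-g)+Y$. The Cauchy–Schwarz inequality and dominated convergence give
$$\sum\Big\|\int_s^tV_u\,du-g\Big\|_2^2=o(h).$$
Let $F$ be bounded and $\mathcal F_r$-measurable, and set $F_h=E[F\mid\mathcal G^h_{r_h}]$. Insert (A.3) into
$$E[F_hY^2]=4\int_s^tE[F_hZ(u)^2V_u]\,du.$$
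The term containing $N$ vanishes because $\delta\ell=0$. The term containing $Y(u)$ is at most $C\|Y\|_2\int_s^t\|V_u-V_s\|_2\,du$ in absolute value. Taking $F=1$ first gives $\|Y\|_2\le Ch$. These terms therefore sum to $o(h)$. Together with (A.4), this gives
$$\frac1h\sum E[F_h\epsilon^2]\to2\int_r^{r'}E[FV_u^2]\,du,\qquad\sum E[F_h\epsilon Z]=O(h),\qquad\sum E[F_hZ^2]\to\int_r^{r'}E[FV_u]\,du.$$

Now $M^h=\sum\{b_h\epsilon+(a_h+\delta b_h)Z\}$ is a sum of martingale differences and is bounded in $L^2$. The case $F=1$ shows that $hb_h^2$ and $a_h+\delta b_h$ are bounded. Along a subsequence, $2hb_h^2\to c$ and $a_h+\delta b_h\to a$. The limits of $E[F_hM^h\sum Z]$ and $E[F_h(M^h)^2]$ identify the two brackets. ∎

Under (b1), Lemma 1(a) applies with $\delta=0$. Then $EV_t^2$ is a solution of a scalar affine differential equation with constant coefficients and is bounded on $\mathbb R$, so it is constant. Thus, under either (b1) or (b2), $EV_t^2$ is constant and the expected brackets of $X,M,N$ are linear in time.

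**Lemma 2.** *One of the following alternatives holds.*

*(i) Both $\ell$ and $S$ are affine functions of $V$ with constant coefficients.*

*(ii) Condition (b2) holds, $S=\iota\ell+\delta V$ for constants $\iota\ge0$ and $\delta$, and $1,V_0,\ell_0$ are linearly independent. There are constants $\mu,c_0,c_1$ such that, for $F\in L^4(\mathcal F_r)$ and $t\ge r$,*
$$\frac d{dt}E[F\ell_t]=-\mu E[F\ell_t]+c_0EF+c_1E[FV_t].$$

*Proof.* Under (b1), alternative (i) holds by Lemma 1(a). Assume (b2), so that every time is regular.

By the Kunita–Watanabe and Hölder inequalities, $\langle X,M\rangle$ and $\langle X,N\rangle$ are Lipschitz functions of time with values in $L^{4/3}$. They are additive under time shifts, which act continuously on that reflexive space. Their derivatives $\ell$ and $S$ may therefore be taken stationary and continuous in $L^{4/3}$.

There are two possibilities. If $dN$ is a multiple of $dX$, or if $b>0$ in Lemma 1(b), then $S=\iota\ell+\delta V$ with $\iota\ge0$, and we put $\Lambda=\ell$. Otherwise $\ell=aV$ with $a\ne0$, and we put $\Lambda=S$.

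Write $\tau_x=\bar\tau+h\psi_h(x)$ on $[0,h]$, where $\psi_h$ has mean zero. Then $\psi_h(x)=x/h-1/2+O(h)$. With $k_h=\kappa+3b_h>0$, equation (A.5) takes the form
$$\int_s^tE[F(p_h\Lambda_u+q_hV_u)]\,du=hk_h\int_s^t\psi_h(t-u)E[F\ell_u]\,du\tag{A.6}$$
for constants $p_h,q_h$.

Take $f\in C_c^\infty(-\infty,r)$, $\varphi\in C_c^\infty(r,\infty)$ and $F=\exp(i\int f\,dX)$. For each shift of the grid, define $F_h$ by freezing $f$ on each block. The BDG inequality gives $\|F_h-F\|_4\le Ch$. Apply (A.6) to $F_h$, multiply by $\varphi(t)$, sum over the blocks, and average over all shifts of the grid.

Put $\Xi_h=\sum\varphi(t)\int_s^t\psi_h(t-u)\ell_u\,du$. Since $\psi_h$ has mean zero, $\|\Xi_h\|_{4/3}\to0$ uniformly in the shift. Hence $E[(F_h-F)\Xi_h]=o(h)$. The average of $E[F\Xi_h]$ is computed from
$$\frac1h\int_0^h\varphi(u+x)\psi_h(x)\,dx=\frac h{12}\varphi'(u)+O(h^2).$$
We obtain
$$p_h\Big\{\int\varphi E[F\Lambda]+o(1)\Big\}+q_h\Big\{\int\varphi E[FV]+o(1)\Big\}=\frac{h^2k_h}{12}\Big\{\int\varphi'E[F\ell]+o(1)\Big\}.$$
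Normalize $(p_h,q_h,h^2k_h/12)$ to unit length, and take a limit point $(p,q,k)$. In the sense of distributions on $(r,\infty)$,
$$pE[F\Lambda_t]+qE[FV_t]+k\frac d{dt}E[F\ell_t]=0.\tag{A.7}$$
The chosen variables $F$ are total in $L^4(\mathcal F_r)$, so (A.7) holds throughout that space.

Suppose that $\Lambda=S$ or $k=0$. If $p=0$, then $F=1$ gives $q=0$. Thus $k\ne0$ and $\ell=aV$, so $E[FV_t]$ is constant for every $F$. This contradicts $\bar V\ne0$. Hence $p\ne0$, and letting $t\downarrow r$ gives (i).

In the remaining case, (A.7) is the equation in (ii). If $1,V_0,\ell_0$ are linearly dependent, we again have (i). ∎

An *exponential polynomial* is a finite sum $\sum P_i(h)e^{c_ih}$ with real polynomials $P_i$ and real $c_i$. Let $\mathbb K$ be the field of their quotients. Call $(b_h)$ *rational* if it agrees with an element of $\mathbb K$ along a subsequence. By analyticity, an identity in $\mathbb K$ that holds along $h\to0$ holds identically.

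**Lemma 3.** *The sequence $(b_h)$ is not rational, and alternative (ii) does not occur.*

*Proof.* Suppose first that (ii) holds. For small $h$, the conditional expectations of $1,V_0,\ell_0$ given $\mathcal G_0^h$ are linearly independent, by the $L^1$ form of (A.1). Choose a bounded $\mathcal G_0^h$-measurable $F$ with $EF=E[FV_0]=0$ and $E[F\ell_0]=1$. Then (A.5) gives
$$b_h=\frac{I(h)}{\int_0^h(\iota+3\tau_{h-x})e^{-\mu x}dx},\qquad I(h)=\int_0^he^{-\kappa(h-x)}e^{-\mu x}dx.\tag{A.8}$$
Thus (ii) implies rationality, and it suffices to prove the first assertion.

*Unconditional moments.* Put $\bar\ell=E\ell_t$ and $\bar S=ES_t$. Define
$$C_\ell(x)=E[(X_{s+x}-X_s)\ell_{s+x}],$$
and define $C_S(x)$ and $L(x)$ in the same way with $S$ and $\bar V$ in place of $\ell$. By (A.4), $L(x)=\bar\ell\tau_x$. Under (i), $C_\ell$ and $C_S$ are multiples of $L$.

Under (ii), the continuous vector $\mathbf c=(L,C_\ell)^\top$ satisfies
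$$\mathbf c(x+y)=e^{G_0y}\mathbf c(x)+\mathbf c(y),\qquad G_0=\begin{pmatrix}-\kappa&0\\c_1&-\mu\end{pmatrix}.$$
Hence $\mathbf c(x)=\int_0^xe^{G_0y}\mathbf c'(0)\,dy$. The Hölder and BDG inequalities give $C_\ell(x)=O(\sqrt x)$. Under either alternative, therefore, $C_\ell$ and $C_S$ are constants plus exponentially decaying exponential polynomials.

By (A.3), (A.4) and Itô's formula, there are constants $Q_*,K_*$ such that, on every block,
$$\begin{aligned}
T(h)&:=EZ^3=h\bar S+3\bar\ell(h-\tau)/\kappa,\\
Q(h)&:=E[Z^2\bar V_t]=\int_0^he^{-\kappa(h-x)}\{Q_*+2C_\ell(x)\}\,dx,\\
R(h)&:=\operatorname{Var}(Z^2)=2\theta^2h^2+K_*h+\int_0^h\{6Q(x)+4C_S(x)\}\,dx.
\end{aligned}$$

*The quadratic equation.* Put $\tilde\epsilon=Z^2-g-TZ/(h\theta)$, $\Sigma=E\tilde\epsilon^2$ and $P=EU_s^2$. Equation (2.2) is the orthogonal decomposition
$$U_t=\rho U_s+b_h\tilde\epsilon+LZ/(h\theta),$$
and $\Sigma=R-T^2/(h\theta)-\tau^2P$. Thus $EU_s^2$ obeys an affine recursion with slope $\rho^2-\beta_h^2\in[0,1)$. It is constant on the grid, and $P>0$. Computing $EU_t^2$ and $E[\tilde\epsilon U_t]=E[\tilde\epsilon\bar V_t]$ gives
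$$(1-\rho^2)P=b_h^2\Sigma+\frac{L^2}{h\theta},\qquad b_h\Sigma=Q-\frac{LT}{h\theta}-\rho\tau P.\tag{A.9}$$
Define two elements of $\mathbb K$ by
$$\tilde Q=Q-\frac{LT}{h\theta}-\frac{\rho\tau L^2}{h\theta(1-\rho^2)},\qquad\tilde R=R-\frac{T^2}{h\theta}-\frac{\tau^2L^2}{h\theta(1-\rho^2)}.$$
Then
$$(1-\rho^2)\tilde Q=b_h\Sigma(1-\rho^2+\rho\beta_h),\qquad(1-\rho^2)\tilde R=\Sigma(1-\rho^2+\beta_h^2).\tag{A.10}$$
Eliminating $\Sigma$ gives the weak GARCH equation of Drost and Werker (1996), here with leverage:
$$\tau\tilde Q\,(1-\rho^2+\beta_h^2)=\tilde R\,\beta_h(1-\rho^2+\rho\beta_h).\tag{A.11}$$

*The contradiction.* Suppose that $(b_h)$ is rational. Then (A.11) is an identity in $\mathbb K$, so its discriminant
$$(1-\rho^2)^2\tilde R^2+4(1-\rho^2)\tau\tilde Q(\rho\tilde R-\tau\tilde Q)$$
is a square in $\mathbb K$. We study this identity as $h\to\infty$.

Up to exponentially small errors, $h\tilde R$ is a cubic polynomial $R_0$ with leading coefficient $2\theta^2$. Likewise, $h\tilde Q$ is the affine function
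$$Q_0(h)=\Big\{Q(\infty)-\frac{\bar\ell}{\kappa\theta}\Big(\bar S+\frac{3\bar\ell}\kappa\Big)\Big\}h+\frac{3\bar\ell^2}{\kappa^3\theta}.$$
Every nonzero element of $\mathbb K$ equals $r(h)e^{ch}\{1+O(e^{-c'h})\}$, with $r$ a rational function and $c'>0$. Hence $R_0^2-4Q_0^2/\kappa^2=r^2$ for a rational function $r$, which must be a polynomial. In the factorization
$$(R_0-r)(R_0+r)=4Q_0^2/\kappa^2,$$
one factor has degree at least three, whereas the right side has degree at most two. Thus $Q_0=0$, which means $\bar\ell=0$ and $Q(\infty)=0$.

Now $L=0$, $\tilde Q=Q$ and $C_\ell(x)=C\int_0^xe^{-\mu y}dy$, where $C=0$ under (i).

If $C=0$, then $Q=Q_*\tau$ vanishes identically. Equations (A.10) and (A.9) give $P=0$, a contradiction.

If $C\ne0$, then (ii) holds, $\mu>0$ and $Q=-2CI/\mu$. By (A.8), the continuation of $\beta_h$ has exact order $I(h)$ as $h\to\infty$. The left side of (A.11) is then $O(I(h))$, while the right side has exact order $h^2I(h)$. This is again a contradiction. ∎

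**Proof of Theorem 1.**

*Step 1: there is no leverage.* By Lemmas 2 and 3, $\ell=\bar\ell+\ell_1\bar V$ and $S=\bar S+\delta\bar V$. Since $U\ne0$, there are a grid point $s$ and a bounded $\mathcal G_s^h$-measurable $F_*$ with $EF_*=0$ and $E[F_*V_s]=1$. Using $1$ and $F_*$ in (A.5) gives
$$\begin{aligned}
\bar\ell\{\tau-3b_h(h-\tau)/\kappa\}&=h(b_h\bar S+a_h\theta),\\
\ell_1\{h\rho-3b_h(\tau-h\rho)/\kappa\}&=\tau(b_h\delta+a_h).
\end{aligned}$$
Put $\pi(h)=\bar\ell\tau/(\theta h)-\ell_1h\rho/\tau$. Eliminating $a_h$ yields
$$\pi=b_h\Big\{\frac{\bar S}\theta-\delta+\frac3\kappa\Big(\frac{\bar\ell}\theta-\ell_1-\pi\Big)\Big\}.$$
By Lemma 3, both $\pi$ and the expression in braces vanish identically. Therefore
$$\ell=0,\qquad S=\delta V,\qquad a_h=-\delta b_h.$$
Lemma 1 and $M\ne0$ now give $dN-\delta\,dX=\iota\,dM$, with two possibilities:

- $\iota=0$ and $d\langle M\rangle=cV^2dt$;
- $\iota=1/b$, where $b=\lim b_h>0$, and (b2) holds.

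*Step 2: a weighted moment equation.* On the $n$th block $[s,t]$, put
$$\epsilon_n=Z^2-\delta Z-g,\qquad\chi_n=\int_s^t(\tau_{t-u}+\iota)\,dM_u+Y,\qquad\chi_n'=\rho\chi_n-\tau\int_s^te^{-\kappa(t-u)}dM_u.$$
Equations (2.2) and (A.3) give
$$\epsilon_n=\tau(\bar V_s-U_s)+\chi_n,\qquad\epsilon_{n+1}-\gamma_h\epsilon_n=\chi_{n+1}-\chi'_n.\tag{A.12}$$
Here $\epsilon_n$ is a martingale difference for $\mathcal G^h$, and $\chi_n,\chi_n'$ are martingale differences for $\mathcal F$.

For bounded $\mathcal G_s^h$-measurable $F$, define
$$D_n=E[F\chi_n\chi_n'],\qquad A_n=E[F(\chi_{n+1}^2+\chi_n'^2)].$$
Multiplying the second identity in (A.12) by $F\epsilon_n$ gives $\gamma_hE[F\epsilon_n^2]=D_n$. Squaring that identity then gives
$$D_{n+1}+\gamma_h^2D_n=\gamma_hA_n.\tag{A.13}$$

Put $v(t)=E[FV_t]$, $m(t)=E[FV_t^2]$ and $w(t)\,dt=E[F\,d\langle M\rangle_t]$. Since $\ell=0$, the martingales $Y(\cdot)$ and $M$ are orthogonal. By (A.3),
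$$E[FY^2]=4\int_s^t\big\{\tau_{t-u}(m+\iota w)(u)+\theta(t-u-\tau_{t-u})v(u)\big\}\,du.\tag{A.14}$$
Thus $D_n$ and $A_n$ are integrals of $(v,m,w)$ against exponential polynomial kernels, translated from block to block. Itô's formula also gives
$$m'=-2\kappa m+2\kappa\theta v+w.\tag{A.15}$$

*Step 3: closing the differential system.* If $\iota=0$, then $w=cm$. Suppose that $\iota>0$. We claim that there is a constant $c>0$ such that, for every bounded $\mathcal F_r$-measurable $F$,
$$w'=-2(\kappa+b)w+c(bm+2\kappa\theta v)\qquad\text{on }(r,\infty).\tag{A.16}$$

Use the weight $F_h=E[F\mid\mathcal G^h_{r_h}]$. Its functions $v,m,w$ converge locally in $L^1$ to those of $F$. Put
$$\eta_n=\chi_n'-\gamma_h\chi_n=\tau\Big[\int_s^t\{b_h\iota-1+(b_h+\kappa)\tau_{t-u}\}\,dM_u+b_hY\Big]$$
and $H_n=E[F_h\chi_n\eta_n]$. Equation (A.13) is equivalent to
$$H_{n+1}-\gamma_h^2H_n=\gamma_hE[F_h\eta_n^2].\tag{A.17}$$

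Let $\lambda_h=\iota\{(b_h\iota-1)/h+(b+\kappa)/2\}$, so that $h\lambda_h\to0$. For $\varphi\in C_c^\infty(r,\infty)$, equation (A.14) and the Riemann–Lebesgue lemma give
$$\begin{aligned}
h^{-2}\sum\varphi(nh)H_n&=\int\varphi\{\lambda_hw+2b(m+\iota w)\}+o(1+|\lambda_h|),\\
h^{-3}\sum\varphi(nh)E[F_h\eta_n^2]&=2b^2\int\varphi\,(m+\iota w)+o(1+|\lambda_h|).
\end{aligned}$$
Also, $\sum|H_n|=O(h^2(1+|\lambda_h|))$ on compact intervals, and $\gamma_h^2=1-2(\kappa+b)h+o(h)$. Summation by parts in (A.17) gives
$$\int\{2(\kappa+b)\varphi-\varphi'\}\{\lambda_hw+2b(m+\iota w)\}=2b^2\int\varphi\,(m+\iota w)+o(1+|\lambda_h|).$$

For $F=1$, the functions $v,m,w$ are positive constants. Hence $\lambda_h$ has a finite limit $\lambda_0$. For general $F$, take the limit and use (A.15):
$$(\lambda_0+2)\{w'+2(\kappa+b)w\}=-2b(bm+2\kappa\theta v).$$
The case $F=1$ shows that $\lambda_0+2<0$. This proves (A.16).

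*Step 4: rationality.* If $EF=0$, then $v'=-\kappa v$. Put $\mathbf x=(v,m)$ when $\iota=0$, and $\mathbf x=(v,m,w)$ when $\iota>0$. Then $\mathbf x'=G\mathbf x$, where $G$ depends on neither $F$ nor $h$. Its spectrum is real, because $G$ is block triangular and its $(m,w)$ block, when present, has positive off-diagonal entries.

An eigenvector for $-\kappa$ satisfies $\kappa m=2\kappa\theta v+w$. It also satisfies $w=cm$ if $\iota=0$, and $(\kappa+2b)w=c(bm+2\kappa\theta v)$ if $\iota>0$. In either case the eigenspace is a line, spanned by a vector $\mathbf x_*$. This vector has $m\ne0$ if $\iota=0$, and $w\ne0$ if $\iota>0$.

Fix a small $h$. Consider the initial vectors at a grid point whose solutions, inserted into the integrals $D_n,A_n$, satisfy (A.13) on all subsequent blocks. They form a subspace invariant under $e^{Gh}$. Since the spectrum is real, $G$ is a polynomial in $e^{Gh}$, so the subspace is invariant under $G$.

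The weight $F_*$ supplies a vector in this subspace with $v\ne0$. Since $v'=-\kappa v$, the restriction of $G$ has the eigenvalue $-\kappa$. The subspace therefore contains $\mathbf x_*$.

Apply (A.13) to $F=1$ and to the solution $e^{-\kappa t}\mathbf x_*$. We obtain
$$(1+\gamma_h^2)D^0(h)=\gamma_hA^0(h),\qquad(\rho+\gamma_h^2)D^*(h)=\gamma_hA^*(h),$$
where $D^0,A^0,D^*,A^*$ are fixed exponential polynomials. As $h\to0$, each $D$ is asymptotic to $2mh^2$ if $\iota=0$, and to $\iota^2wh$ if $\iota>0$. Here $m,w$ are the corresponding initial values. Both $D$'s are thus nonzero for small $h$. Hence $\gamma_h\ne0$ and
$$\frac{1-\rho}{\gamma_h}=\frac{A^0(h)}{D^0(h)}-\frac{A^*(h)}{D^*(h)}.$$
It follows that $b_h=(\rho-\gamma_h)/\tau$ is rational, contradicting Lemma 3. ∎

### A3. Proof of Theorem 2

We perturb a random walk and refine one frequency at a time, without changing the law at coarser frequencies. Notation in this section is independent of A2.

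Write $J=\{j_0<\dots<j_K\}$, and set
$$h_k=1/j_k,\quad\kappa=-\log\phi,\quad\theta=\omega/(1-\phi),\quad\rho_k=e^{-\kappa h_k},\quad\tau_k=(1-\rho_k)/\kappa.$$
Choose a large multiple $n_0$ of $j_K$. Put $n_k=n_0h_k$ and $\Delta=(\theta/n_0)^{1/2}$, with $n_0$ so large that
$$n_K\ge5,\qquad\Delta(n_K-2)>|\lambda|.$$
The *reference return* at level $k$ is $\bar x_i=\Delta(2i-n_k)$, where the *label* $i$ has the $\mathrm{Bin}(n_k,1/2)$ law.

Set $b_0=1/\tau_0$ and $a_0=\lambda/\tau_0$. With $d=j_k/j_{k-1}$ and $W=\sum_{l=0}^{d-1}\rho_k^l$, define $b_k,a_k$ by
$$a_{k-1}=\frac Wd\,a_k,\qquad b_{k-1}=\frac{W(n_k-1)}{d(dn_k-1)}\,b_k.$$
Put $\varphi_k(x)=b_k(x^2-h_k\theta)+a_kx$. Let $x_1,\dots,x_d$ be independent reference returns at level $k$, with sum $y$. Exchangeability of the random walk steps gives the classical quadratic regression identity
$$E\Big[\sum_{l=1}^d\rho_k^{d-l}\varphi_k(x_l)\Bigm|y\Big]=\varphi_{k-1}(y).\tag{A.18}$$
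Also, $b_k>0$ and $|a_k/b_k|\le|\lambda|$. Hence
$$\varphi_k'\ne0\quad\text{on }[\bar x_0,\bar x_1]\cup[\bar x_{n_k-1},\bar x_{n_k}].\tag{A.19}$$

Each level has a state $u$, updated after a return $x$ by
$$g=h_k\theta+\beta\tau_ku,\qquad u'=\rho_ku+b_k(x^2-g)+a_kx.\tag{A.20}$$
This is (2.1) with
$$\omega_{h_k}=(1-\rho_k)h_k\theta,\quad\beta_{h_k}=\beta\tau_kb_k,\quad\alpha_{h_k}=\beta\tau_ka_k,\quad\gamma_{h_k}=\rho_k-\beta_{h_k}.$$
For small $\beta$, these coefficients are as required in (b) and (c). If the returns stay within distance one of their reference values, states started at zero stay in a compact interval independent of $\beta$.

**The refinement equations.** Fix $k\ge1$ and drop its subscript. Hats denote level $k-1$. The data are the states $u,\hat u$ and a coarse law with atoms $y_m$ and weights $\nu_m$, $0\le m\le dn$. This law has mean zero and variance $\hat g$, and is close to the reference law $(\bar y_m,\bar\nu_m)$. Put
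$$e=u-\hat u,\qquad\nu_m^*=\nu_m+\beta\hat\tau e\,\pi_m,$$
where $\pi$ is the unique vector supported on $\{2,3,4\}$ with $\sum_m\pi_m(1,y_m,y_m^2)=(0,0,1)$.

A path is a sequence $\mathbf i\in\{0,\dots,n\}^d$, with sum $|\mathbf i|$. Its price starts at zero and ends at $y_{|\mathbf i|}$. Each prefix of length $1\le l<d$ is assigned a price close to its reference value. These prices are prescribed, except for two: the prices $z_-$ and $z_+$ at the prefixes $(0,\dots,0)$ and $(n,\dots,n)$ of length $d-1$.

The prices determine the fine returns $x_l$ along each path. Through (A.20), they also determine the variances $g_l$ and the final difference $e'$ of the two states. Given small numbers $\eta_m$ with sum zero, we seek $z_\pm$ and probabilities $p(\mathbf i)$ satisfying
$$\sum_{|\mathbf i|=m}p(\mathbf i)=\nu_m^*,\tag{A.21}$$
$$\sum_{\mathbf i\text{ extends }\mathbf a}p(\mathbf i)\,x_l=\sum_{\mathbf i\text{ extends }\mathbf a}p(\mathbf i)(x_l^2-g_l)=0,\tag{A.22}$$
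$$\sum_{|\mathbf i|=m}p(\mathbf i)\,e'(\mathbf i)=\hat\gamma\,e\,\bar\nu_m+\eta_m.\tag{A.23}$$
These equations are required for every $m$, every $1\le l\le d$, and every prefix $\mathbf a$ of length $l-1$.

**Lemma 4.** *Let $(u,\hat u)$ range over a compact set. Suppose that $\beta$, $\eta$ and the deviations of the prescribed data from their reference values are sufficiently small. Then (A.21)–(A.23) have a solution with $p>0$ that is continuous in the data. It converges uniformly to the reference solution as these quantities tend to zero.*

*Proof.* We first remove the redundant equations. Total mass one and (A.22) imply
$$\sum p\,y=0,\qquad\sum p\,y^2=\hat h\theta+\beta\hat\tau u,\qquad\sum p\,e'=\hat\gamma e.$$
The first two values are also the moments of $\nu^*$. We may therefore impose total mass one, omit (A.21) for $m=2,3,4$, and omit (A.23) for $m=2$.

At zero perturbation, the reference walk solves the reduced system for every $(u,\hat u)$, by (A.18). We show that the derivative $\mathsf D$ in $(p,z_-,z_+)$ is surjective there. The implicit function theorem then proves the lemma, using compactness and the continuous right inverse $\mathsf D^\top(\mathsf D\mathsf D^\top)^{-1}$.

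Take a vector of multipliers annihilating the range of $\mathsf D$. Differentiation in $p$ gives, on every path,
$$G(m)+F(m)e'+c+\sum_{l=1}^d\{A_lx_l+C_l(x_l^2-h\theta)\}=0,\qquad m=|\mathbf i|.\tag{A.24}$$
Here $A_l,C_l$ depend on the first $l-1$ labels, and $G(2)=G(3)=G(4)=F(2)=0$. At the reference point,
$$e'=\rho^de+\sum_l\rho^{d-l}\varphi(x_l)-\hat\varphi(y).$$
We regard $F,G$ also as functions of $y=\bar y_m$.

Fix the first $d-2$ labels, with sum $r$, and let $z$ be the price after $d-1$ steps. As a polynomial in $(z,y)$, the quadratic part of $e'$ is
$$(1+\rho)bz^2-2bzy+(b-\hat b)y^2.$$
By (A.24), $G+Fe'$ has zero third difference in $y$ at fixed $z$. Since $n\ge5$, any four consecutive values of $m$ in $[r+2,r+2n-2]$ can all be reached from at least three common values of $z$. Comparing coefficients of $z^2$ and $z$ shows that the third differences of $F$ and $yF$ vanish there.

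Varying $r$, we conclude that on $2\le m\le dn-2$ the functions $F,G$ agree with polynomials
$$F_0(y)=f\,(y-\bar y_2),\qquad G_0(y)=-f(b-\hat b)y^3+\text{a quadratic}.$$

Now fix the first $d-1$ labels. The function $(G-G_0)+(F-F_0)e'$ is quadratic in the last label. It vanishes at all but at most two of that label's $n+1$ values, so it vanishes at all of them. We may thus replace $G+Fe'$ by $G_0+F_0e'$ in (A.24).

Average over the last label under the reference law. The coefficient of $x_{d-1}^3$ is then $fb(\rho-1)$, so $f=0$. The quadratic $G_0$ has three zeros, so $G_0=0$. Hence $G+Fe'=0$ on every path. Successive conditioning in (A.24) gives $c=A_l=C_l=0$.

It remains to treat $m\in\{0,1,dn-1,dn\}$. For $m=1$, consider the paths whose nonzero label occurs at step $d$ or step $d-1$. Their values of $e'$ differ by $(1-\rho)\{\varphi(\bar x_1)-\varphi(\bar x_0)\}$, which is nonzero by (A.19). Thus $F(1)=G(1)=0$, and the same argument applies to $dn-1$.

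Differentiation in $z_-$ now gives $F(0)(\rho-1)\varphi'(\bar x_0)=0$. Hence $F(0)=G(0)=0$. Differentiation in $z_+$ treats $m=dn$. All multipliers vanish, so $\mathsf D$ is surjective. ∎

**Proof of Theorem 2.**

*Step 1: construction on the half-line.* Start every state at zero. A *noise variable* means a fresh independent uniform variable on $[-\beta,\beta]$. At each level we construct a process whose history consists of noise variables and labels. Before each return, any new noise is drawn. The history then specifies a labelled law with mean zero and variance $g$, from which the return is drawn. These laws converge uniformly to the reference law as $\beta\to0$.

At level zero, add a noise variable to each reference atom. Correct the weights at labels $2,3,4$ to obtain mass one, mean zero and variance $g$. All weights remain positive for small $\beta$.

Suppose that level $k-1$ has been constructed. In each coarse block, draw its noise as before and compute $(y_m,\nu_m)$ from the coarse history. Prescribe each intermediate price other than $z_\pm$ as its reference value plus a noise variable. Let $\eta_0,\eta_{dn}$ be noise variables, put $\eta_2=-\eta_0-\eta_{dn}$, and set the remaining $\eta_m$ to zero.

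Draw the fine labels successively according to the solution $p$ of Lemma 4. The fine history records everything. The coarse history records only its own noise and $m=|\mathbf i|$. By (A.22), the fine returns have the required conditional moments.

We check that the coarse law is unchanged. Let $\mathcal H$ be the coarse history, including the current coarse noise. Suppose that $E[e\mid\mathcal H]=0$, as is true initially. Equations (A.21) and (A.23) give
$$\Pr(|\mathbf i|=m\mid\mathcal H)=\nu_m,\qquad E[e'\mathbf 1_{\{|\mathbf i|=m\}}\mid\mathcal H]=0.$$
The first identity preserves the coarse transition law. The second carries the induction hypothesis to the next block. After $K$ refinements, all levels have the required conditional moments.

*Step 2: densities.* Condition on the full history at the start of a day, and draw all of that day's noise in advance. Fix a sequence of finest labels for the day. Order the resulting grid prices by the level at which they are introduced, and chronologically within each level.

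A prescribed price is a function of earlier noise plus a new uniform variable. The price $z_-$ or $z_+$ can occur only as the last intermediate price of a block. By (A.21) and (A.23), $z_-$ solves
$$\eta_0=\nu_0^*\,e'(0,\dots,0)-\hat\gamma e\bar\nu_0.$$
The right side is a polynomial in $z_-$ with bounded coefficients determined by earlier noise. By (A.19), the solution near the reference value is unique. Given the earlier noise, $\eta_0$ is therefore a Lipschitz function of $z_-$, so $z_-$ has conditional density at most $C/\beta$. The same holds for $z_+$.

For each fixed label sequence, the price vector thus has a bounded density. Given the noise, each sequence has probability at most one, and there are finitely many sequences. The day's returns consequently have conditional density at most a constant $C_\beta$, uniformly in the past.

*Step 3: stationarity.* Returns and states are bounded. Average their laws over shifts by $1,\dots,T$ days, and take a weak limit as $T\to\infty$. The limit is a two-sided law invariant under integer shifts.

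The recursions (A.20) pass to the limit. So do the identities
$$E[FZ]=E[F(Z^2-g)]=0$$
for each return $Z$ and each continuous function $F$ of finitely many earlier returns at the same level. The density bound also passes to the limit, in the form
$$E[Ff(\text{returns of the day})]\le C_\beta\,EF\int f$$
for nonnegative continuous $F,f$. Since $0<\gamma_{h_k}<1$, each $g$ is a convergent series in the past returns at its own level. It is therefore their conditional variance.

*Step 4: Itô interpolation.* We use the embedding of Bass (1983). Let $h=h_K$, and let $\mathsf F_n$ be the conditional distribution function of the finest return $Z_n$ given the earlier ones. It is continuous by Steps 2 and 3. With $\Phi$ the standard normal distribution function,
$$\xi_n=\sqrt h\,\Phi^{-1}(\mathsf F_n(Z_n))$$
is $N(0,h)$ and independent of the earlier returns. Join these increments with independent Brownian bridges to obtain a Brownian motion $B$.

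We have $Z_n=f_n(\xi_n)$, where $f_n$ is bounded, nondecreasing, nonconstant and determined by the earlier returns. Let $\mathsf P_t$ be the heat semigroup. For $s=(n-1)h\le t<nh$, set
$$X_t=X_s+(\mathsf P_{nh-t}f_n)(B_t-B_s),\qquad\sigma_t=(\mathsf P_{nh-t}f_n)'(B_t-B_s)>0.$$
Use the filtration generated by the completed returns and the past increments of $B$. In this filtration, $X_t-X_s$ is the conditional expectation of $Z_n$. Hence $X$ is a continuous martingale with $dX_t=\sigma_t\,dB_t$, and it has the prescribed returns. Its daily returns are bounded, and the construction commutes with integer shifts. This proves (a)–(d). ∎
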